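# Prediction Sets of Near-Optimal Volume Radius from Polynomially Many Samples of a Log-Concave Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate conformal regression often builds prediction sets from samples of a conditional generative model. We study how small such sets can be when the response has high dimension $d$, measuring size by the volume radius, the $d$-th root of the volume. Suppose the conditional law is a mixture of a fixed number of log-concave distributions. For fixed $\varepsilon$ and large $d$, we show that $d^{\mathrm{poly}(1/\varepsilon)}$ samples from this law give a conditionally valid set whose volume radius is, with high probability, within a factor $1+\varepsilon$ of the best among all measurable sets. For mixtures, the comparison is made at a slightly higher coverage level. The exponent of $d$ must grow as a power of $1/\varepsilon$. Sets made of balls around the samples lose a factor $\sqrt2-o(1)$ on Gaussians with any subexponential number of samples. The main tool is a covering theorem for log-concave densities in relative entropy per coordinate. It also gives near-optimal marginal size from labeled data alone, when covariates and response are jointly log-concave and there are at most $d$ covariates. The results concern sample complexity: our method is not computationally efficient.

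**Table 1.** Prediction sets for a log-concave response as $d\to\infty$. RATIO is the volume radius relative to the optimum.

| METHOD | RATIO | SAMPLES |
|---|---|---|
| PCP (Wang et al., 2023) | $\ge\sqrt2-o(1)$ on Gaussians | any $e^{o(d)}$ |
| Covariance ellipsoid | bounded by a constant | polynomial |
| Density estimation in total variation | $1+o(1)$ | at least exponential |
| PINS [OURS] | $\le1+\varepsilon$ | $d^{O(\varepsilon^{-26})}$ |
| Lower bound for any valid method [OURS] | $\le 1+\varepsilon$ | needs $d^{\Omega(\varepsilon^{-1/6})}$ |

## 1 INTRODUCTION

A prediction set is useful only if it is small. For a scalar response, Diamant et al. (2023) obtain small sets by taking level sets of a spline density estimate. Their method, SPICE, has one score that is optimal under marginal coverage given the true density, and another that is asymptotically optimal under conditional coverage.

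They leave the multivariate case open. They propose modeling the joint density, and in the meantime recommend Probabilistic Conformal Prediction (PCP), which places balls around samples from a generative model. Their comparison table marks the optimality of PCP as unknown.

Both routes face the same obstacle. Learning a log-concave density in total variation takes a number of samples at least exponential in the dimension (Kur et al., 2019). We show that this obstacle disappears when size is measured per coordinate.

### 1.1 Conformal Prediction Background

Split conformal prediction fits a score $\mathcal S$ on one sample and evaluates it on $n$ fresh calibration points. Let $\hat q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest calibration score. The set $\{y:\mathcal S(y)\le\hat q\}$ contains a new observation with probability at least $1-\alpha$, whatever the distribution (Vovk et al., 2005).

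Fix a test covariate $x$, and let $P$ be the law of $Y\in\mathbb R^d$ given $X=x$. A *sampler-only method* maps $N$ independent samples from $P$ to a set $\hat{\mathcal C}$. It is *valid* for $P$ if $\mathbb P[Y\in\hat{\mathcal C}]\ge1-\alpha$ for a fresh $Y\sim P$. Since $x$ is fixed, this is conditional coverage. Access to the true $P$ is the sampling analogue of the oracle setting of Diamant et al.

### 1.2 Multivariate Desiderata

Write $|\cdot|$ for volume, and let
$$\mathrm{OPT}_b(P)=\inf\{|\mathcal C|:\mathcal C\text{ measurable},\ P(\mathcal C)\ge b\}.$$
We want a small *radius ratio* $(|\hat{\mathcal C}|/\mathrm{OPT}_{1-\alpha}(P))^{1/d}$. For a box, the volume radius is the geometric mean of the side lengths, so the ratio is comparable to a ratio of interval lengths in scalar regression.

We also want *disjoint* sets, because a hidden categorical variable can make the response multimodal. We therefore allow mixtures of log-concave laws with arbitrary weights, locations and covariances.

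Our contributions are the following.

- Log-concave densities have a small cover in relative entropy per coordinate (Theorem 1).
- A valid method, *Polynomial Image Net Sets* (PINS), attains ratio $1+\varepsilon$ for log-concave laws from polynomially many samples. It extends to mixtures with a small coverage slack (Theorem 2).
- For jointly log-concave data, the negative density score of a learned joint density has near-optimal marginal size (Theorem 3).
- No fixed polynomial number of samples works for every $\varepsilon$ (Theorem 4).
- PCP is not optimal in high dimension with subexponentially many samples (Proposition 1).

## 2 POLYNOMIAL IMAGE NET SETS (PINS)

### 2.1 Overview

PINS has three components.

1. A finite family of densities. Each is the law of a bounded-degree polynomial of a Gaussian vector, plus a little Gaussian noise.
2. A selection step, which picks a small union of affine images of their level sets.
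3. A conformal step, which ensures validity for every distribution.

Throughout, log-concave laws have densities, $h$ is differential entropy, and $Z$ is a standard Gaussian vector. The letters $C,c$ denote positive universal constants that may change between lines.

### 2.2 Joint Density Approximation

Let $\mathcal L_d$ be the log-concave laws on $\mathbb R^d$ whose mean has norm at most $\sqrt d$ and whose covariance lies between $I/4$ and $4I$. Every log-concave law has an affine image in $\mathcal L_d$.

**Theorem 1.** *For $\varepsilon\in(0,1)$ and $d\ge2$ there is a family $\mathcal G$ of positive continuous densities with $\log|\mathcal G|\le d^{C\varepsilon^{-26}}$ and the following property. For every $f\in\mathcal L_d$, some $g\in\mathcal G$ satisfies*
$$\mathrm{KL}(f\|g)\le\varepsilon d,\qquad \mathrm{Var}_{Y\sim f}[\log g(Y)]\le C_\varepsilon\, d\log d,$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

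The proof is in Appendix A.2. It shows that a log-concave law is close in Wasserstein distance to a Lipschitz image of a Gaussian, and hence to a polynomial image. It then shows that a little Gaussian noise adds little entropy per coordinate, which turns Wasserstein error into relative entropy.

**Corollary 1.** *Fix $\varepsilon,\delta\in(0,1)$. For large $d$, there is an estimator $\hat g$ using at most $d^{C(\varepsilon\delta)^{-26}}$ samples such that, for every log-concave $f$ on $\mathbb R^d$, $\mathrm{KL}(f\|\hat g)\le\varepsilon d$ with probability at least $1-\delta$.*

### 2.3 Conformalizing PINS

#### 2.3.1 Prediction Sets from a Sampler

Fix $\varepsilon$, a number of components $k$, and a slack $\eta\in(0,\alpha)$. Let $\mathcal G$ be the family of Theorem 1 for accuracy $\varepsilon/2$.

1. Draw $d^5$ samples. For each subset of $d^4$ of them with empirical mean $\hat m$ and nonsingular empirical covariance $\hat\Sigma$, form $\Phi(y)=\hat m+\hat\Sigma^{1/2}y$. A *piece* is a set $\Phi(\{g\ge e^{-\ell}\})$ with $g\in\mathcal G$ and $\ell$ an integer in $[-d^2,d^2]$. A *candidate* is a union of at most $k$ pieces. There are at most $M=(2^{d^5}|\mathcal G|(2d^2+2))^k$ candidates.
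2. Draw $d\lceil\log M\rceil$ fresh samples. Let $\hat A$ be a candidate of least volume containing at least a fraction $1-\alpha+\eta/2$ of them, or $\mathbb R^d$ if there is none.
3. Calibrate the score $\mathrm{dist}(y,\hat A)$ on $d$ further samples.

**Theorem 2.** *Fix $0<\eta<\alpha<1$, $\varepsilon\in(0,1)$ and $k\ge1$. For all sufficiently large $d$, PINS uses at most $d^{C\varepsilon^{-26}}$ samples and has the following properties.*

1. *It is valid for every law $P$ on $\mathbb R^d$.*
2. *If $P$ is a mixture of at most $k$ log-concave laws, then with probability at least $1-1/d$,*
$$P(\hat{\mathcal C})\ge1-\alpha\qquad\text{and}\qquad|\hat{\mathcal C}|\le(1+\varepsilon)^d\,\mathrm{OPT}_{1-\alpha+\eta}(P).$$
3. *If $P$ is log-concave, the same holds with $\mathrm{OPT}_{1-\alpha}(P)$.*

See Appendix A.4 for the proof.

**Remark 1.** For the uniform law on a convex body $K$, Theorem 2 gives $(1-\alpha)|K|\le|\hat{\mathcal C}|\le(1+\varepsilon)^d|K|$. So polynomially many random points determine the volume radius of $K$ to any fixed relative accuracy. Eldan (2011) showed that they do not determine its volume.

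#### 2.3.2 Prediction Sets from Labeled Data

Without a sampler, one can estimate the joint density and use the negative conditional density as the score, as SPICE-ND does for scalar responses.

**Theorem 3.** *Fix $\alpha,\varepsilon,\delta\in(0,1)$ and let $d$ be large. Suppose $(X,Y)\in\mathbb R^{d'}\times\mathbb R^d$ is jointly log-concave, with $d'\le d$. Using at most $d^{C(\alpha\varepsilon\delta)^{-26}}$ independent pairs, one can fit a density $\hat g$ and calibrate the score $-\hat g(y\mid x)$. The resulting sets have marginal coverage $1-\alpha$, and with probability at least $1-\delta$,*
$$\sup_x|\hat{\mathcal C}(x)|\le(1+\varepsilon)^d\inf\big\{\mathbb E|\mathcal C(X)|:\ \mathbb P[Y\in\mathcal C(X)]\ge1-\alpha\big\}.$$

See Appendix A.5 for the proof.

## 3 RELATED WORK

PCP is due to Wang et al. (2023). Zheng and Zhu (2024, 2026) refine it by varying the radii and by allocating samples across inputs. These methods keep the balls centered at the samples, which is the feature that Proposition 1 uses.

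Level sets of a consistent density estimate are asymptotically optimal (Lei et al., 2013; Izbicki et al., 2022), and Ohn (2026) gives minimax rates under smoothness. For log-concave densities, the minimax squared Hellinger rate is $N^{-2/(d+1)}$ up to logarithms, for fixed $d\ge3$ (Kim and Samworth, 2016; Kur et al., 2019). Such rates give no guarantee when $N$ is polynomial in $d$.

Gao et al. (2025a) show that unrestricted volume optimality is impossible without assumptions. Gao et al. (2025b) compete with the best ball, for arbitrary distributions and in polynomial time. That benchmark can be a constant factor worse than ours: on the cube, the best ball has ratio tending to $\sqrt{\pi e/6}$. For log-concave laws, the slicing theorem (Klartag and Lehec, 2025) implies that a covariance ellipsoid has bounded ratio. This is the best earlier guarantee we know with polynomially many samples.

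Several ingredients of our proofs come from earlier work.

- Bizeul and Klartag (2025) use polynomial approximation to bound the entropy of Lipschitz functions. We apply that idea to transport maps, so we need it only under the Gaussian measure.
- Comparing a regular ellipsoid with the isotropic position through volumes of projections is in the spirit of Giannopoulos and Milman (2014).
- The entropy inequalities in Lemma 2 are of the kind proved by Cover and Zhang (1994) and Kontoyiannis and Madiman (2014).
- The selection step follows Scott and Nowak (2006). Enumerating subsamples to locate mixture components follows Ashtiani et al. (2018).
- Our hard instances are high-temperature spin glasses on the ball. Gheissari and Jagannath (2019) used the analogous convexity on the sphere.

## 4 LOWER BOUNDS

### 4.1 All Sampler-Only Methods

**Theorem 4.** *Fix $\alpha\in(0,1)$ and an even integer $p\ge6$. Consider a possibly randomized method that uses $N\le d^{p/2-2}$ samples and is valid for all log-concave laws on $\mathbb R^d$. For some log-concave law, its radius ratio is at least $1+p^{-6}/3000$ with probability at least $1-\alpha-o(1)$ as $d\to\infty$.*

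The proof is in Appendix A.6. Together with Theorem 2, it shows that for small fixed $\varepsilon$ the sample complexity of ratio $1+\varepsilon$ lies between $d^{c\varepsilon^{-1/6}}$ and $d^{C\varepsilon^{-26}}$.

### 4.2 Balls Around Samples

**Proposition 1.** *Let $P=\mathcal N(0,I_d)$ and $\log N=o(d)$. Let $\hat{\mathcal C}$ be a union of balls, of any radii, centered at some of the samples. If it is valid, its radius ratio is at least $\sqrt2-o(1)$ with probability at least $1-\alpha-o(1)$.*

The proof is in Appendix A.7. In a Gaussian location model, the marginally and conditionally optimal sets are the same ball. In this regime, PCP therefore has neither of the optimality properties left open by Diamant et al., even with a perfect generator.

## 5 DISCUSSION

A radius ratio of $1+\varepsilon$ permits a factor $(1+\varepsilon)^d$ in volume. Theorem 4 shows that some exponential factor is unavoidable with polynomially many samples.

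PINS searches an exponentially large family, so it is not practical, and we report no experiments. Whether polynomial time is possible remains open. The exponents $1/6$ and $26$ are not optimized. Finally, Theorem 2 describes the law being sampled. With an imperfect generator, calibration on real data restores marginal coverage, but not the size guarantee.

## 6 CONCLUSION

For log-concave responses and their finite mixtures, near-optimal volume radius has polynomial sample complexity, with a degree that necessarily depends on the accuracy. Modeling the joint density attains this, while placing balls around samples does not.

# Supplementary Materials

## A PROOFS

### A.1 Known Results

Let $Y$ have a log-concave density $f$ on $\mathbb R^d$. It is *isotropic* if it has mean zero and identity covariance. The vector $Z$ is independent of $Y$.

**(K1)** $0\le h(Y)+\log\sup f\le d$ (Bobkov and Madiman, 2011), and $\mathrm{Var}\log f(Y)\le d$ (Fradelizi et al., 2016).

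**(K2)** If $Y$ is isotropic, then $\sup f\le C^d$ (Klartag and Lehec, 2025).

**(K3)** If $Y$ is isotropic and compactly supported, then $A_t=\mathrm{Cov}(Y\mid\sqrt t\,Y+Z)$ satisfies $\mathbb E\operatorname{tr}A_t^2\le Cd$ for all $t>0$ (Guan, 2024; see also Klartag and Lehec, 2025).

**(K4)** For each $\sigma>0$ there is a 1-Lipschitz map $F$ such that $F(Y+\sigma Z)$ has the law of $Y$ (Klartag and Putterman, 2023).

**(K5)** Every symmetric convex body $L\subset\mathbb R^d$ has a centered ellipsoid $\mathcal E$ with the following property. For all $t\ge1$, $L$ is covered by $e^{Cd/t}$ translates of $t\mathcal E$, and $\mathcal E$ is covered by $e^{Cd/t}$ translates of $tL$ (Pisier, 1989).

**(K6)** For $d\ge2$ and smooth $w$, $\mathrm{Var}\,w(Y)\le C\log d\,\|\mathrm{Cov}\,Y\|_{\rm op}\,\mathbb E\|\nabla w(Y)\|^2$ (Klartag, 2023).

Write $h=h(Y)$, let $P$ be the law of $Y$, and let $T_f=\{y:|\log f(y)+h|\le d^{0.9}\}$. By (K1) and Chebyshev's inequality, $P(T_f)\ge1-d^{-0.8}$. Therefore, uniformly over log-concave $f$,
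$$|T_f|\le e^{h+o(d)},\qquad P(\mathcal C)\ge d^{-1/2}\ \Longrightarrow\ |\mathcal C\cap T_f|\ge e^{h-o(d)}.\tag{1}$$
In particular, $\mathrm{OPT}_b(P)=e^{h+o(d)}$ for each fixed $b\in(0,1)$.

### A.2 Proof of the Covering Theorem

We write $W_2$ for the quadratic Wasserstein distance between the laws of two random vectors.

**Lemma 1.** *For $\tau\in(0,1)$ and $d\ge2$ there is a family $\mathcal N$ of laws with $\log|\mathcal N|\le d^{C\tau^{-4}}$ such that every member of $\mathcal L_d$ is within $W_2$-distance $\tau\sqrt d$ of $\mathcal N$.*

*Proof.* First let $Y$ be isotropic, log-concave and compactly supported. Put $m(t)=\mathbb E\operatorname{tr}A_t$, so $m(0)=d$. We use the standard Gaussian channel identities
$$I(Y;\sqrt sY+Z)=\tfrac12\int_0^s m(t)\,dt,\qquad m'(t)=-\mathbb E\operatorname{tr}A_t^2$$
(Guo et al., 2005; Klartag and Lehec, 2025). By (K3), $m(t)\ge d-Ctd$. Hence
$$\mathrm{KL}\big(\sqrt sY+Z\,\big\|\,\sqrt{1+s}\,Z\big)=\tfrac d2\log(1+s)-I(Y;\sqrt sY+Z)\le Cs^2d.$$
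For $s\le1$, apply Talagrand's Gaussian transport inequality and rescale by $s^{-1/2}$:
$$W_2\big(Y+Z/\sqrt s,\ \sqrt{1+1/s}\,Z\big)^2\le Csd.\tag{2}$$
Every isotropic log-concave law is a $W_2$-limit of compactly supported ones, so (2) holds without compact support.

Take $F$ from (K4) with $\sigma=s^{-1/2}$, and let $T(z)=F(\sqrt{1+1/s}\,z)$. Since $F$ is 1-Lipschitz, $W_2(Y,T(Z))^2\le Csd$. Choose $s=c\tau^2$ and compose with an affine map. For every $Y$ with law in $\mathcal L_d$, this gives a $(C/\tau)$-Lipschitz map $T$ with
$$W_2(Y,T(Z))\le\tau\sqrt d/3,\qquad (\mathbb E\|T(Z)\|^2)^{1/2}\le3\sqrt d.$$

Expand $T=\sum_u c_uH_u$ in orthonormal Hermite polynomials, with coefficients $c_u\in\mathbb R^d$. Then
$$\sum_u\deg(H_u)\|c_u\|^2=\mathbb E\|\nabla T(Z)\|_{\rm HS}^2\le Cd/\tau^2.$$
Truncating at degree $D=\lceil C\tau^{-4}\rceil$ therefore changes $T$ by at most $\tau\sqrt d/3$ in Gaussian $L^2$.

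The truncation lies in a ball of radius $3\sqrt d$ in a Hilbert space of dimension $n\le d(d+1)^D$. This ball has a $(\tau\sqrt d/3)$-net of size at most $(19/\tau)^n$. Let $\mathcal N$ consist of the laws of $Q(Z)$ for $Q$ in the net. ∎

**Lemma 2.** *If $Y$ has law in $\mathcal L_d$ and $0<\rho\le1/2$, then $h(Y+\rho Z)-h(Y)\le C\rho^{1/6}d$.*

*Proof.* For $U$ independent of $Y$, write $\Delta_Y(U)=h(Y+U)-h(Y)=I(U;Y+U)$. We use four facts.

(a) If $Y,U,U'$ are independent, then $\Delta_Y(U+U')\le\Delta_Y(U)+\Delta_Y(U')$. Indeed, $I(U';Y+U+U')\le I(U';Y+U')$ by data processing.

(b) If $Y,U,R$ are independent, then $\Delta_Y(-U)\le\Delta_Y(R)+\Delta_R(U)$. Indeed,
$$h(Y+R)+h(U+R)\ge h(Y-U,\,U+R)\ge h(Y-U)+h(R).$$

(c) If $Y$ has density $e^{-\psi}$ with $\psi$ convex, and $\lambda>0$, then
$$\Delta_Y(\lambda U)\le\lambda d+\lambda\big(\mathbb E\psi(U)-h(Y)\big)_+.$$
To see this, bound $h(Y+\lambda U)$ by its cross-entropy against the density of $(1+\lambda)Y$. By convexity, this is at most $d\log(1+\lambda)+(h(Y)+\lambda\mathbb E\psi(U))/(1+\lambda)$.

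(d) If $(U,Q)$ is independent of $Y$ and $Q$ is discrete with Shannon entropy $H(Q)$, then $\Delta_Y(U+Q)\le\Delta_Y(U)+H(Q)$. Indeed, $h(Y+U+Q)\le h(Y+U\mid Q)+H(Q)$.

**The symmetric case.** Let $Y$ be symmetric and isotropic, with density $e^{-\psi}$, and let $\rho\le1$. Set $L=\{\psi\le\psi(0)+2d\}$. Since $\psi(0)=\min\psi$, (K1) and Markov's inequality give $\mathbb P[Y\in L]\ge1/2$. By (c),
$$\Delta_Y(U)\le3\lambda d\quad\text{whenever }U\in\lambda L\text{ almost surely}.\tag{3}$$

Let $\mathcal E$ be the ellipsoid from (K5), with semi-axes $a_1\le\dots\le a_d$. Project onto the span of the first $j$ axes. The projection of $Y$ is isotropic and log-concave, so its density is at most $C^j$ by (K2). By (K5) with $t=d/j$, the projection of $L$ is covered by $e^{Cj}$ balls of radius $a_jd/j$. Thus
$$\tfrac12\le C^j\,(a_jd/j)^j\,(2\pi e/j)^{j/2},\qquad\text{so}\qquad a_j\ge c\sqrt d\,(j/d)^{3/2}.$$

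Let $\kappa=\sqrt\rho$. Round the coordinate of $\rho Z$ along axis $j$ to the nearest multiple $Q_jb_j$ of $b_j=\kappa a_j/\sqrt d$. The rounding error $U$ lies in $\kappa\mathcal E$, and
$$\mathbb E|Q_j|\le2\rho/b_j\le C(\rho/\kappa)(d/j)^{3/2}.$$

For an integer variable $Q$ and any $t>0$, cross-entropy against the law proportional to $e^{-t|q|}$ gives $H(Q)\le t\,\mathbb E|Q|+2/t$. Hence $H(Q)\le2\sqrt{2\mathbb E|Q|}$, and
$$\sum_jH(Q_j)\le C\sqrt{\rho/\kappa}\sum_j(d/j)^{3/4}\le C\rho^{1/4}d.$$

By (K5) with $t=\kappa^{-1/2}$, we can write $U=U_1+Q'$, where $U_1\in\sqrt\kappa L$ and $H(Q')\le C\sqrt\kappa\,d$. Applying (d) and (3) gives
$$\Delta_Y(\rho Z)\le C\rho^{1/4}d.\tag{4}$$

**The general case.** Let $Y$ be isotropic, with independent copies $Y_1,Y_2,Y_3$, and let $\theta\in(0,1]$. By (c), $\Delta_Y(\lambda Y_1)\le\lambda d$ for all $\lambda>0$. So (b) with $R=\sqrt\theta Y_3$ gives $\Delta_Y(-\theta Y_2)\le2\sqrt\theta d$. Then (a) gives $\Delta_Y(\theta(Y_1-Y_2))\le3\sqrt\theta d$.

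The vector $(Y_1-Y_2)/\sqrt2$ is symmetric, isotropic and log-concave. Take $\theta=\rho^{1/3}$, and apply (b) with $R=\theta(Y_1-Y_2)$, followed by (4):
$$\Delta_Y(\rho Z)\le3\sqrt\theta\,d+C(\rho/\theta)^{1/4}d\le C\rho^{1/6}d.$$

Finally, a vector with law in $\mathcal L_d$ is $b+\Sigma^{1/2}Y$, with $Y$ isotropic and $\Sigma\succeq I/4$. Its entropy increment is $\Delta_Y(\rho\Sigma^{-1/2}Z)\le\Delta_Y(2\rho Z)$. ∎

**Proof of Theorem 1.** Choose $\rho=c\varepsilon^6$ so that the bound in Lemma 2 is at most $\varepsilon d/2$, and put $\tau=\rho\sqrt\varepsilon$. Let $\mathcal G$ consist of the densities of $\nu*\mathcal N(0,2\rho^2I)$, for $\nu$ in the family of Lemma 1. Since $\tau^{-4}=C\varepsilon^{-26}$, its size is as claimed.

Given $Y\sim f$, pick $\nu$ within distance $\tau\sqrt d$, and let $g$ be the corresponding member of $\mathcal G$. Let $g_1$ be the density of $\nu*\mathcal N(0,\rho^2I)$. An optimal coupling and the convexity of relative entropy give
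$$\mathrm{KL}(Y+\rho Z\,\|\,g_1)\le\tau^2d/(2\rho^2)=\varepsilon d/2.$$
Since $g(y)=\mathbb Eg_1(y+\rho Z)$, Jensen's inequality yields
$$\mathbb E[-\log g(Y)]\le\mathbb E[-\log g_1(Y+\rho Z)]\le h(Y+\rho Z)+\varepsilon d/2\le h(Y)+\varepsilon d.$$
This is the first claim.

For the second, put $r^2=2\rho^2$ and
$$w(y)=-\log\int e^{-\|y-v\|^2/2r^2}d\nu(v)=-\log g(y)-\tfrac d2\log(2\pi r^2).$$
Let $\pi_y$ be the probability measure proportional to $e^{-\|y-v\|^2/2r^2}d\nu(v)$. Then $\nabla w(y)=\mathbb E_{\pi_y}[y-v]/r^2$, and
$$w(y)=\frac{\mathbb E_{\pi_y}\|y-v\|^2}{2r^2}+\mathrm{KL}(\pi_y\|\nu)\ge\frac{r^2}2\|\nabla w(y)\|^2.$$
The first claim and $h(Y)\le Cd$ give $\mathbb Ew(Y)\le C_\varepsilon d$. Now apply (K6). ∎

### A.3 Proof of the Density Estimation Corollary

**Lemma 3.** *Form $\Phi$ from $d^4$ independent samples of a log-concave vector $Y$. With probability at least $1-C/d^2$, the law of $\Phi^{-1}(Y)$ is in $\mathcal L_d$.*

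*Proof.* The event is affine invariant, so assume $Y$ is isotropic. Its coordinates have fourth moments at most $C$. The empirical mean and second moment matrix $\hat S$ therefore satisfy $\mathbb E\|\hat m\|^2=d^{-3}$ and $\mathbb E\|\hat S-I\|_{\rm HS}^2\le Cd^{-2}$. By Markov's inequality, both norms are at most $1/4$ with the stated probability, which suffices. ∎

To prove Corollary 1, transform the data by $\Phi^{-1}$, which preserves relative entropy. Take $\mathcal G$ with accuracy $\varepsilon\delta/4$, and draw $n=\lceil\log|\mathcal G|\rceil$ fresh samples. Let $\hat g$ be the average of the $n+1$ successive Bayes predictive densities under the uniform prior on $\mathcal G$. The standard bound for this estimator (Yang and Barron, 1999) is
$$\mathbb E\,\mathrm{KL}(f\|\hat g)\le\min_{g\in\mathcal G}\mathrm{KL}(f\|g)+\frac{\log|\mathcal G|}{n+1}.$$
On the event of Lemma 3, this is at most $\varepsilon\delta d/4+1$. Markov's inequality completes the proof. ∎

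### A.4 Proof of PINS Validity and Size

Part 1 is the split conformal guarantee. The sample count follows from Theorem 1.

Write $P=\sum_j\pi_jP_j$, and let $h_j$ be the entropy of $P_j$. Call $j$ *heavy* if $\pi_j\ge\eta/(8k)$. Except with exponentially small probability, the first batch contains at least $d^4$ points from each heavy component. Apply Lemma 3 to the first $d^4$ of them. With probability $1-O(d^{-2})$, each heavy $j$ has a map $\Phi_j$ whose inverse sends $P_j$ into $\mathcal L_d$.

Take $g$ from Theorem 1 for this transformed law, and let $\ell=\lceil\mathbb E[-\log g]+d^{0.9}\rceil$, with the expectation under that law. By (K1) and (K2), $|\ell|=O(d)$, so $\ell$ is an allowed level. The set $\{g\ge e^{-\ell}\}$ has volume at most $e^\ell$. The variance bound in Theorem 1 shows that it has probability $1-o(1)$. Entropy and log-volume shift equally under $\Phi_j$, so there is a piece $A_j$ with
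$$P_j(A_j)\ge1-\eta/8,\qquad|A_j|\le e^{h_j+\varepsilon d/2+o(d)}.\tag{5}$$

By Hoeffding's inequality and a union bound, with probability at least $1-e^{-d}$ the frequency of every candidate in the second batch is within $\eta/8$ of its probability. Assume these events hold.

Let $\mathcal C$ be any set with $P(\mathcal C)\ge1-\alpha+\eta$. Let $J$ consist of the heavy indices with $P_j(\mathcal C)\ge\eta/8$. The other indices contribute at most $\eta/4$ to $P(\mathcal C)$, so $\sum_{j\in J}\pi_j\ge1-\alpha+3\eta/4$. By (1), $|\mathcal C|\ge e^{h_j-o(d)}$ for each $j\in J$. Thus $A=\bigcup_{j\in J}A_j$ satisfies
$$P(A)\ge1-\alpha+5\eta/8,\qquad|A|\le k\,e^{\varepsilon d/2+o(d)}|\mathcal C|\le(1+\varepsilon)^d|\mathcal C|.$$

The candidate $A$ passes the selection test, so $|\hat A|\le|A|$. Also $P(\hat A)\ge1-\alpha+3\eta/8$. Except with exponentially small probability, at least $\lceil(1-\alpha)(d+1)\rceil$ calibration points then lie in $\hat A$. In that case $\hat q=0$, and $\hat{\mathcal C}=\hat A$ because $\hat A$ is closed.

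None of these events depends on $\mathcal C$, and their total failure probability is below $1/d$ for large $d$. Taking the infimum over $\mathcal C$ proves part 2. For part 3, compare (5) directly with $\mathrm{OPT}_{1-\alpha}(P)=e^{h+o(d)}$. ∎

### A.5 Proof of Marginal Size from Labeled Data

Apply Corollary 1 in dimension $d+d'\le2d$, with accuracy $\alpha\varepsilon/40$ and failure probability $\delta/2$. On its success event, the chain rule gives
$$\mathbb E\log\frac{f(Y\mid X)}{\hat g(Y\mid X)}\le\frac{\alpha\varepsilon d}{20}.$$
The negative part of this logarithm has mean at most $\mathbb E[\hat g(Y\mid X)/f(Y\mid X)]\le1$. So the logarithm exceeds $\varepsilon d/2$ with probability at most $\alpha/10+o(1)$.

Put $h=h(Y\mid X)$. Both $(X,Y)$ and $X$ are log-concave, so (K1) gives $\mathrm{Var}\log f(Y\mid X)\le6d$. Hence $|\log f(Y\mid X)+h|\le d^{0.9}$ with probability $1-o(1)$. It follows that
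$$\mathbb P[\hat g(Y\mid X)<\lambda]\le\alpha/4,\qquad\text{where }\lambda=e^{-h-\varepsilon d/2-d^{0.9}}.$$

Calibrate on $d$ fresh pairs, which gives marginal coverage. With probability $1-o(1)$ we have $\hat q\le-\lambda$, and then $|\hat{\mathcal C}(x)|\le1/\lambda$ for every $x$.

Conversely, any predictor $\mathcal C$ with marginal coverage $1-\alpha$ satisfies
$$1-\alpha-o(1)\le\mathbb P\big[Y\in\mathcal C(X),\ f(Y\mid X)\le e^{-h+d^{0.9}}\big]\le e^{-h+d^{0.9}}\,\mathbb E|\mathcal C(X)|.$$
Comparing the two bounds proves the theorem. ∎

### A.6 Proof of the Sample Lower Bound

Put $\beta=1/(8p^3)$. For a tensor $J\in(\mathbb R^d)^{\otimes p}$, let $H_J(y)=\sqrt d\,\langle J,y^{\otimes p}\rangle$. On the unit ball, define the density
$$f_J(y)=\exp\big(\beta H_J(y)-d\|y\|^2/4-\Lambda(J)\big),$$
where $\Lambda(J)$ is the normalizing constant. We write $\langle\cdot\rangle_J$ for expectation over independent $y,y'\sim f_J$.

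**Step 1: a convex set of log-concave models.** Let $\|J\|_*$ be the supremum of $\langle J,v_1\otimes\dots\otimes v_p\rangle$ over unit vectors, and let $\mathcal K=\{J:\|J\|_*\le2p\sqrt d\}$.

Suppose $J$ has independent standard Gaussian entries. For $c_i\in[-1,1]$ we have $1-\prod c_i\le\sum(1-c_i)$. So Sudakov–Fernique comparison with $\sum_i\langle Z_i,v_i\rangle$ gives $\mathbb E\|J\|_*\le p\sqrt d$. Gaussian concentration then gives $\mathbb P[J\in\mathcal K]=1-o(1)$.

For $J\in\mathcal K$, each of $|\beta H_J|$, $\|\beta\nabla H_J\|$ and $\|\beta\nabla^2H_J\|_{\rm op}$ is at most $d/4$ on the ball. This has three consequences.

- The density $f_J$ is $(d/4)$-strongly log-concave, and it is symmetric because $p$ is even. Its marginals along unit vectors are thus subgaussian with variance proxy $4/d$, so $\langle(y\cdot y')^p\rangle_J\le C_pd^{-p/2}$.
- The function $r^{3d/4}f_J(rv)$ is nondecreasing in $r\in(0,1]$ for each unit vector $v$. So $\|y\|$ stochastically dominates the law with density proportional to $r^{d/4-1}$ on $[0,1]$, and $\langle\|y\|^{2p}\rangle_J=1-o(1)$.
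- For $J,J'\in\mathcal K$, $\mathrm{KL}(f_J\|f_{J'})\le d$. The entropies of these densities lie in an interval of length $O(d)$.

**Step 2: a large packing.** Let $\varphi(s)=\mathbb E\Lambda(sJ)$ for Gaussian $J$. Gaussian integration by parts gives
$$\varphi'(s)=s\beta^2d\;\mathbb E\big\langle\|y\|^{2p}-(y\cdot y')^p\big\rangle_{sJ}.$$
The inner average is always nonnegative. By Step 1, it is $1-o(1)$ when $J\in\mathcal K$ and $s\le1$. Therefore
$$\varphi(1)-\varphi(1/\sqrt2)\ge(1-o(1))\beta^2d/4.\tag{6}$$

Next, $\|\nabla\Lambda(J)\|^2=\beta^2d\,\langle(y\cdot y')^p\rangle_J$. This is at most $\beta^2d$ everywhere, and at most $C_pd^{1-p/2}$ on the convex set $\mathcal K$. Extend $\Lambda|_{\mathcal K}$ to a function $\tilde\Lambda$ on all tensors, keeping its Lipschitz constant.

For $s\le1$, the variables $\Lambda(sJ)$ and $\tilde\Lambda(sJ)$ have variance at most $d$ and agree with probability $1-o(1)$. So their means differ by $O(\sqrt d)$. Gaussian concentration for $\tilde\Lambda$ gives
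$$\mathbb P\big[|\tilde\Lambda(sJ)-\varphi(s)|>d^{3/4}\big]\le2\exp(-c_pd^{(p+1)/2}).\tag{7}$$

Draw $\lceil\exp(d^{p/2})\rceil$ independent Gaussian tensors. The midpoint of any two has the law of $J/\sqrt2$. By a union bound, with positive probability no tensor and no midpoint has the deviation in (7), and at least half of the tensors lie in $\mathcal K$.

Keep those in $\mathcal K$. Their midpoints also lie in $\mathcal K$. For any two of them, (6) gives
$$\int\sqrt{f_Jf_{J'}}=\exp\Big(\Lambda\big(\tfrac{J+J'}2\big)-\tfrac{\Lambda(J)+\Lambda(J')}2\Big)\le e^{-4\gamma d},\qquad\gamma=\frac{\beta^2}{20}=\frac{p^{-6}}{1280}.\tag{8}$$
By the pigeonhole principle, we can retain $M'\ge\exp(d^{p/2}/2)$ of these laws, $P_1,\dots,P_{M'}$, whose entropies are all within $1$ of a common value $h$.

**Step 3: a small set serves few models.** Let $T_i$ be the typical set of $P_i$ from Appendix A.1. On $T_i\cap T_j$ both densities are at least $e^{-h-o(d)}$. So (8) gives $|T_i\cap T_j|\le e^{h-4\gamma d+o(d)}$ for $i\ne j$.

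Suppose $P_i(\mathcal C)\ge d^{-1/2}$ for $n=\lceil e^{2\gamma d}\rceil$ indices. By (1) and Bonferroni's inequality,
$$|\mathcal C|\ge n\,e^{h-o(d)}-n^2e^{h-4\gamma d+o(d)}>e^{h+\gamma d}.$$
Thus a set of volume at most $e^{h+\gamma d}$ has probability at least $d^{-1/2}$ under fewer than $n$ of the laws.

**Step 4: information.** Choose $i$ uniformly and run the method on $N$ samples from $P_i$. By Step 1, $I(i;\hat{\mathcal C})\le Nd$. Let $E$ be the event that $|\hat{\mathcal C}|\le e^{h+\gamma d}$ and $P_i(\hat{\mathcal C})\ge d^{-1/2}$.

If $i$ and $\hat{\mathcal C}$ were independent, $E$ would have probability at most $n/M'$ by Step 3. Fano's inequality therefore gives
$$\mathbb P[E]\le\frac{Nd+\log2}{\log(M'/n)}=O(1/d).$$
Validity implies
$$1-\alpha\le\mathbb E\,P_i(\hat{\mathcal C})\le d^{-1/2}+\mathbb P[E]+\mathbb P\big[|\hat{\mathcal C}|>e^{h+\gamma d}\big].$$
So for some $i$, the last event has probability at least $1-\alpha-o(1)$. Since $\mathrm{OPT}_{1-\alpha}(P_i)=e^{h+o(d)}$, the radius ratio on this event is at least $e^{\gamma-o(1)}\ge1+p^{-6}/3000$. ∎

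### A.7 Proof of the Bound for Balls Around Samples

Let $t=2\sqrt{(\log N+\sqrt d)/d}$, so that $t=o(1)$. For the test point $Y$ and each sample $Y_i$, the variable $\|Y-Y_i\|^2/2$ is chi-squared with $d$ degrees of freedom. Its lower tail bound gives
$$\mathbb P\big[\min_i\|Y-Y_i\|^2\le2d(1-t)\big]\le Ne^{-t^2d/4}=o(1).$$
Validity therefore forces $\hat{\mathcal C}$ to contain a ball of radius $\sqrt{2d(1-t)}$ with probability at least $1-\alpha-o(1)$. The optimal set is a ball of radius $(1+o(1))\sqrt d$. ∎
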